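# SUPERLINEAR PATH-FOLLOWING AND THE SHARP RATE OF THE STANDARD INFEASIBLE STRATEGY FOR REGULAR OBSTACLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreau–Yosida path-following for obstacle problems is analyzed in function space, with the work measured by the total number of linear elliptic solves. A strategy which predicts the next active set by thresholding the current multiplier is introduced. For square integrable data it converges from every initial active set. Rates are obtained for regular problems, that is, problems with a smooth interior free boundary, smooth data near the coincidence set, and strict complementarity. For these the strategy eventually needs one solve per update of the path parameter and reaches the order $4/3$ per solve. For the same problems the standard infeasible strategy is shown to converge at best linearly, however its parameters are chosen. Its optimal rate per solve in $H_0^1$ is exactly $(1-1/\mathrm e)^{3/2}$.

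**Key words.** path-following methods, semismooth Newton methods, obstacle problem, active set strategy, rate of convergence

**AMS subject classifications.** 49M15, 65K15, 35R35, 90C33

**1. Introduction.** Path-following combines the semismooth Newton method with a gradual removal of the regularization which makes it applicable in function space. For the obstacle problem with elliptic operator $A$, load $f$, constraint $y\le\psi$, and solution $y^*$, the primal-dual path is defined by

$$
Ay_\gamma+\lambda_\gamma=f,\qquad \lambda_\gamma=(\bar\lambda+\gamma(y_\gamma-\psi))^+,\qquad\gamma>0, \tag{1}
$$

where $\bar\lambda\ge0$ is a fixed shift. A Newton step for (1) with active set $\mathcal A$ consists of one *linear solve*

$$
Ay+\chi_{\mathcal A}\,p=f,\qquad p=\bar\lambda+\gamma(y-\psi). \tag{2}
$$

Ito and Kunisch [12] proved global and locally superlinear convergence of this iteration for fixed $\gamma$. Hintermüller and Kunisch [8] designed updates of $\gamma$ based on a model of the value function. Their main result [8, Theorem 6.1] states that if (1) is solved exactly in each outer iteration, then $\gamma_k\to\infty$, the states converge in $H_0^1$, and the multipliers converge weakly in $H^{-1}$. They also derive superlinear convergence of the outer iterates for an idealized update, and they test an inexact variant numerically. These results give no bound on the number of linear solves, which is the subject of the present paper.

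We first explain the mechanism formally. Let $g=f-A\psi$, and let $X$ be the signed distance from the free boundary in units of $\gamma^{-1/2}$. If $\mathcal A=\{X<D\}$, then $p\approx g\,(1-D\mathrm e^{X-D})$ on $\mathcal A$. The next active set $\{p>0\}$ is therefore close to $\{X<D-\log D\}$. Since $D-\log D\ge\vartheta D$, where

$$\vartheta=1-1/\mathrm e,$$

no value of $\gamma$ removes more than the fraction $1/\mathrm e$ of the error in the position of the free boundary. On the other hand, the path corresponds to $D=1$, where $D\mathrm e^{-D}$ is stationary. Near the path the level sets of $p/g$ thus depend on the error in $\mathcal A$ only to second order. This suggests using

$$
\mathcal A'=\{p>\theta g^+\},\qquad \theta=1-\exp\big(\sqrt{\gamma/\gamma'}-1\big), \tag{3}
$$

as the first active set for the next parameter $\gamma'>\gamma$.

We turn these observations into two theorems. All rates per solve are proved under assumption (R) of section 3, which requires a smooth interior free boundary, smooth data near the coincidence set, and strict complementarity.

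- Path-following with (3) needs only finitely many solves for each parameter and converges strongly in $H_0^1\times H^{-1}$ whenever $f,g,\bar\lambda\in L^2$. If (R) holds and $\gamma_{k+1}=o(\gamma_k^{4/3})$, then all but finitely many outer iterations consist of a single solve, and the $H_0^1$-error is of exact order $\gamma_k^{-3/4}$. With an explicit update, accuracy $\varepsilon$ is then reached in $O(\log\log(1/\varepsilon))$ solves (Theorem 5.1).
- Under (R), the standard infeasible strategy ($\bar\lambda=0$, no threshold) has $H_0^1$-error at least $c\,\vartheta^{3j/2}$ after $j$ solves, for every sequence of parameters $\gamma_j\ge1$. This bound is attained. If the parameter grows by a fixed factor larger than $\vartheta^{-2}=2.5026\ldots$ per solve, the iterates do not converge to $y^*$ (Theorem 5.3).

The profile $1-\mathrm e^{X-1}$ of the path itself, and the order $\gamma^{-3/4}$, were obtained by formal matched asymptotics for American options by Howison, Reisinger, and Witte [11]. We need rigorous estimates of this kind for Newton iterates, whose active sets are merely measurable. Level sets are a classical tool for locating free boundaries; see [14]. Insensitivity to first order displacements of a boundary underlies second order trial methods for Bernoulli problems [5]. Predictor steps for finite dimensional penalty methods are studied in [3, 7], where, in contrast to our setting, the active set eventually stops changing.

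For state constrained control, path-following and the regularization error are treated in [9, 10]. The Newton and interior point analyses in [1, 2, 18] concern finite dimensional problems. The function space rates in [13] count proximal steps, each of which is a nonlinear problem. Without regularization, the active set strategy for obstacle problems is mesh dependent and breaks down in function space [15]. We are not aware of earlier results on superlinear convergence per linear solve, or on the optimal rate, for Moreau–Yosida path-following applied to the undiscretized obstacle problem. The present paper is analytical and does not treat discretization.

Section 2 collects the estimates which need no regularity. Section 3 describes the path and its neighborhood near the free boundary. The motion of the active set is studied in section 4, and the algorithms are analyzed in section 5.

**2. Problem statement and linear subproblems.** Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, and consider

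$$
\min\ \tfrac12a(y,y)-(f,y)\quad\text{over }y\in H_0^1(\Omega),\quad y\le\psi. \tag{P}
$$

Here $(\cdot,\cdot)$ is the $L^2$-inner product and

$$a(v,z)=\int_\Omega\Big(\sum a_{ij}v_{x_i}z_{x_j}+a_0vz\Big).$$

The matrix $(a_{ij})$ is bounded, measurable, symmetric, and uniformly positive definite, and $0\le a_0\in L^\infty(\Omega)$. The associated operator is $A:H^1(\Omega)\to H^{-1}(\Omega)$. Throughout we assume

$$f\in L^2(\Omega),\quad\psi\in H^1(\Omega),\quad\psi|_{\partial\Omega}\ge0,\quad g=f-A\psi\in L^2(\Omega),\quad0\le\bar\lambda\in L^2(\Omega).$$

These conditions follow from those imposed in [8] in the infeasible case. Pointwise relations and inclusions of sets are understood up to null sets.

Let $y^*$ solve (P), and set $\lambda^*=f-Ay^*$ and $w=\psi-y^*\ge0$. We use the following classical facts.

- (F1) $0\le\lambda^*\le g^+$ and $\lambda^*w=0$ (Lewy–Stampacchia inequality and complementarity [17]).
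- (F2) If $0\le b\in L^\infty$, $z\in H^1$, $Az+bz\le0$, and $z\le0$ on the boundary, then $z\le0$. This holds on $\Omega$ and on smooth open subsets [6].
- (F3) The Dirichlet solution operator $A^{-1}$ is bounded on $L^\infty(\Omega)$, and some power $A^{-m}$ is bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$ [16].

Moreover, by [8, Proposition 2.2],

$$
y^*\le y_{\gamma'}\le y_\gamma\qquad\text{if }\bar\lambda=0\text{ and }\gamma\le\gamma'. \tag{4}
$$

For $\gamma>0$ and a measurable set $\mathcal A\subset\Omega$, let $y\in H_0^1(\Omega)$ and $p$ be given by (2). The associated multiplier and residual are

$$
\lambda=\chi_{\mathcal A}\,p,\qquad r=p^+-\chi_{\mathcal A}\,p=Ay+p^+-f. \tag{5}
$$

At each point $r$ equals either $0$ or $|p|$. We shall repeatedly use that $t\mapsto t^+-\chi t$ has Lipschitz constant one for $\chi\in\{0,1\}$. The path point $y_\gamma$, with $p_\gamma=\bar\lambda+\gamma(y_\gamma-\psi)$, solves (2) for $\mathcal A=\{p_\gamma>0\}$ and has residual zero.

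If $y'$ solves (2) with the same $\gamma$ and another set $\mathcal A'$, subtraction gives

$$
(A+\gamma\chi_{\mathcal A'})(y-y')=(\chi_{\mathcal A'}-\chi_{\mathcal A})\,p\le r. \tag{6}
$$

Applying this to the path point and using (F2), we find

$$
y_\gamma\le y\qquad\text{for every solution }y\text{ of (2)}. \tag{7}
$$

For fixed $\gamma$ the semismooth Newton method of [8, 12] reads as follows.

ALGORITHM B.

- (i) Choose a measurable set $\mathcal A_1$; set $j=1$.
- (ii) Solve (2) with $\mathcal A=\mathcal A_j$ to obtain $y_j,p_j,r_j$.
- (iii) Set $\mathcal A_{j+1}=\{p_j>0\}$, increase $j$ by one, and return to (ii).

We need convergence of its residuals in the maximum norm. The monotonicity argument in the proof is that of [12].

**PROPOSITION 2.1.** *In Algorithm B we have $|r_j|_{L^\infty}\to0$.*

*Proof.* By (6), $v_j=y_j-y_{j+1}$ satisfies $(A+\gamma\chi_{\mathcal A_{j+1}})v_j=r_j\ge0$. Hence $0\le v_j\le A^{-1}r_j$. The sequence $y_j$ decreases and is bounded below by (7), so $v_j\to0$ in $L^2(\Omega)$. Since $p_j^+-\chi_{\mathcal A_{j+1}}p_j=0$, we have $r_{j+1}\le|p_{j+1}-p_j|=\gamma v_j$. Therefore $0\le r_{j+m+1}\le\gamma^{m+1}A^{-m}v_j$, and (F3) gives the claim. $\square$

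**PROPOSITION 2.2.** *There is a constant $C$, independent of $\gamma$ and $\mathcal A$, such that*

$$|y-y^*|_{H_0^1}+|\lambda-\lambda^*|_{H^{-1}}\le C\big(|r|_{L^2}+\gamma^{-1/2}\big).$$

*Proof.* The error $u=y-y^*$ satisfies

$$
Au=\lambda^*-\lambda,\qquad p=\bar\lambda+\gamma(u-w). \tag{8}
$$

By (F1), $(p^+-\lambda^*,w)\ge0$ and $(p^+-\lambda^*,p-p^+)\ge0$. Thus

$$\gamma(p^+-\lambda^*,u)\ge(p^+-\lambda^*,p^+-\bar\lambda)\ge-\tfrac14|\lambda^*-\bar\lambda|_{L^2}^2.$$

Since $\lambda=p^+-r$, it follows that $a(u,u)\le(r,u)+\frac1{4\gamma}|\lambda^*-\bar\lambda|_{L^2}^2$. Coercivity and (8) complete the proof. $\square$

**3. The primal-dual path near the free boundary.** In this section and the next we make the following assumption.

**(R)** There is a nonempty open set with $C^\infty$ boundary $\Gamma$ and closure $K\subset\Omega$ such that

- (a) $w=0$ on $K$, and $w$ is bounded away from zero outside each neighborhood of $K$;
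- (b) $a_{ij},a_0,g,\bar\lambda$ are $C^\infty$ near $K$, $\bar\lambda\in L^\infty(\Omega)$, and $g>0$ on $K$.

A simple example is the unit ball with $A=-\Delta$, $\psi=1$, $\bar\lambda=0$, and constant $f>2n$. For the classical problem $\Delta w=\chi_{\{w>0\}}$ with $n\le4$, the free boundary is smooth for almost every constant shift of the boundary data [4].

Since $Aw=\lambda^*-g$, (F1) and (R) give $\lambda^*=g\chi_K$. Fix a small $\delta>0$. By smoothly truncating the signed distance from $\Gamma$ in the Riemannian metric $(a_{ij})^{-1}$, we obtain $\rho\in C^\infty(\bar\Omega)$ with $K=\{\rho\le0\}$ which equals this distance on $\{|\rho|\le\delta\}$. We may assume that $\{\rho\le\delta\}$ is a compact subset of the neighborhood in (b) and that $g>0$ on it. For $-\delta\le t_1<t_2\le\delta$ the measure of $\{t_1<\rho<t_2\}$ is comparable to $t_2-t_1$. On $\{\rho<\delta\}$,

$$
A(Z(\rho))=-\alpha Z''(\rho)+\beta Z'(\rho)+a_0Z(\rho), \tag{9}
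$$

where $0\le\alpha\le B$ and $|\beta|\le B$ for a constant $B$, and $\alpha=1$ on $\{|\rho|\le\delta\}$.

From now on $c,C$ denote positive constants which are independent of $\gamma$ and $\mathcal A$. We write

$$\ell=\gamma^{-1/2},\qquad X=\rho/\ell,\qquad u=y-y^*.$$

We have $Aw=-g\chi_{\Omega\setminus K}$. By elliptic regularity [6], $w$ is $C^1$ near $K$, so $w$ and $\nabla w$ vanish on $\Gamma$. By boundary regularity for the Dirichlet problem, $w$ is smooth on $\{0\le\rho\le\delta\}$. Hence $w/\rho^2$ is smooth there, and the equation shows that it equals $g/2$ on $\Gamma$. Together with (a) this yields

$$
w=\tfrac12g\,(\rho^+)^2+O((\rho^+)^3)\ \text{ on }\{\rho\le\delta\},\qquad w\ge c\,(\rho^+)^2\ \text{ in }\Omega. \tag{10}
$$

We begin with a barrier estimate.

**LEMMA 3.1.** *Let $\ell\le\delta$, $\mathcal A\supset K$, and $b\in[0,\infty)$. Let $F\ge0$ be bounded and measurable on $\mathbb R$ and vanish outside $(0,\delta)$. If $z\in H_0^1(\Omega)$ satisfies $(A+\gamma\chi_{\mathcal A})z\le b\chi_K+F(\rho)$, then*

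$$z\le Cb\ell^2+C\int_0^\delta\big(\ell+\min(t,\rho^+)\big)F(t)\,dt.$$

*Proof.* Set $\sigma=\int_0^\delta\mathrm e^{Bs}F(s)\,ds$. Define a nonnegative, nondecreasing function $Z\in W^{2,\infty}(\mathbb R)$ by $Z(t)=b\ell^2+\sigma\ell(1+B\ell)$ for $t\le-\ell$ and

$$Z'(t)=\sigma\Big(1+\frac t\ell\Big)\ \text{ for }-\ell\le t\le0,\qquad Z'(t)=\int_t^\infty\mathrm e^{B(s-t)}F(s)\,ds\ \text{ for }t\ge0.$$

For $t>0$ we have $-Z''=F+BZ'$, and $Z$ is constant for $t\ge\delta$. Thus $A(Z(\rho))\ge F(\rho)$ outside $K$ by (9). On $K$,

$$(A+\gamma)Z(\rho)\ge-\sigma/\ell-B\sigma+\gamma Z(-\ell)=b.$$

Hence $z\le Z(\rho)$ by (F2). Finally, $Z(t)\le Z(-\ell)+\sigma\ell/2+\mathrm e^{B\delta}\int_0^\delta\min(s,t^+)F(s)\,ds$. $\square$

For $2\ell\le\delta$, $\mathcal A\supset K$, $t\ge0$, and $0\le\kappa\le\frac12$ we obtain in particular

$$
(A+\gamma\chi_{\mathcal A})z\le\chi_{\{\rho\le t\}}\quad\Longrightarrow\quad z\le C(\ell+t)^2, \tag{11}
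$$

$$
(A+\gamma\chi_{\mathcal A})z\le\chi_{\{|X-1|\le\kappa\}}\quad\Longrightarrow\quad z\le C\kappa\ell^2. \tag{12}
$$

For $t>\delta$, (11) follows from $z\le A^{-1}1$ and (F3).

Next, for $D\ge1$ we introduce the model functions

$$
P_D(t)=\begin{cases}1-D\mathrm e^{t-D},&t\le D,\\[2pt] 1-D+\frac12(D^2-t^2),&t\ge D.\end{cases} \tag{13}
$$

Each $P_D$ is $C^1$, concave, and strictly decreasing. It vanishes at $D-\log D$, where its slope is $-1$. We abbreviate $P=P_1$ and note that

$$
P(1)=0,\qquad P'\le-\mathrm e^{-1}\ \text{ on }[0,\infty). \tag{14}
$$

Let $y^D,p^D,r^D,u^D$ correspond to the active set $\mathcal A^D=\{X<D\}$.

**LEMMA 3.2.** *Let $1\le D\le D_0\le R$. There are constants $C_0=C_0(D_0)$ and $C_1=C_1(D_0,R)$ such that, for $R\ell\le\delta/2$,*

$$|u^D|\le C_0\ell^2\quad\text{and}\quad p^D\le C_0-c\,(X^+)^2\quad\text{in }\Omega,$$

$$|p^D-gP_D(X)|\le C_1\ell\quad\text{on }\{X\le R\}.$$

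*Proof.* The function $E(t)=P_D(t)+\frac12(t^+)^2$ is bounded in $W^{2,\infty}(\mathbb R)$ in terms of $D_0$. It is constant for $t\ge D$, satisfies $|E''(t)|\le\mathrm e^t$ for $t<0$, and solves

$$-E''+\chi_{\{t<D\}}P_D=\chi_{\{t<0\}}.$$

Choose $\eta\in C_c^\infty(\{\rho<\delta\})$ with $\eta=1$ on $\{\rho\le\delta/2\}$, and put

$$\tilde u=\ell^2\eta\,(gE(X)-\bar\lambda),\qquad\tilde p=\bar\lambda+\gamma(\tilde u-w).$$

By (10), $\tilde p=gP_D(X)+O(\ell(X^+)^3)$ on $\{X\le R\}$. The function $(\alpha-1)E''(X)$ vanishes unless $\rho<-\delta$, where it is $O(\mathrm e^{-\delta/\ell})$. The product rule therefore gives

$$A\tilde u=-gE''(X)+O(\ell)\chi_{\mathcal A^D}+O(\ell^2)\chi_{\{\rho<\delta\}}.$$

By (8), $Au^D+\chi_{\mathcal A^D}p^D=g\chi_K$ and $p^D-\tilde p=\gamma(u^D-\tilde u)$. Consequently

$$\big|(A+\gamma\chi_{\mathcal A^D})(u^D-\tilde u)\big|\le C\ell\chi_{\mathcal A^D}+C\ell^2\chi_{\{\rho<\delta\}},$$

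where $C$ depends on $D_0$ but not on $R$. Lemma 3.1, applied with both signs, yields $|u^D-\tilde u|\le C\ell^2(\ell+\rho^+)$. This proves the first and third estimates. The second follows from the first, (8), and (10). $\square$

For $D=1$ we fix $R_1\ge2$ such that $p^1\le-3$ on $\{X>R_1\}$. On $\{X\le R_1\}$ the function $gP(X)$ is positive exactly on $\mathcal A^1$, so $r^1\le|p^1-gP(X)|$ there. Hence

$$
0\le r^1\le C\ell\,\chi_{\{X\le R_1\}}. \tag{15}
$$

The next result is the key estimate. It shows that a residual of size $\epsilon$ changes the profile only by $O(\epsilon^2+\ell)$, without any assumption on the active set.

**PROPOSITION 3.3.** *There are $\epsilon_0,\ell_0\in(0,1)$ such that, if $\ell\le\ell_0$, $\mathcal A$ is measurable, and $|r|_{L^\infty}\le\epsilon\le\epsilon_0$, then $|u|_{L^\infty}\le C\ell^2$ and*

$$|p-gP(X)|\le C(\epsilon^2+\ell)\ \text{ on }\{X\le R_1\},\qquad p\le-2\ \text{ on }\{X>R_1\}.$$

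*Proof.* We compare $y$ with $y^1$, starting with the lower bound. Let $\zeta\in H_0^1(\Omega)$ solve $(A+\gamma\chi_K)\zeta=r^1$. By (11) and (15), $0\le\zeta\le C\ell^3$. For small $\ell$, Lemma 3.2 shows that $\hat p=p^1-\gamma\zeta$ is positive on $K$. Thus $\chi_{\mathcal A}\hat p\le\hat p^+\le(p^1)^+-\gamma\chi_K\zeta$ in $\Omega$, and

$$A(y^1-\zeta)+\chi_{\mathcal A}\hat p\le Ay^1+(p^1)^+-r^1=f.$$

By (F2), $y\ge y^1-\zeta$, so that $p-p^1\ge-C\ell$.

For the upper bound, (6) gives

$$
(A+\gamma\chi_{\mathcal A^1})(y-y^1)\le\epsilon\chi_{\{r>0\}}. \tag{16}
$$

In particular $M=|(p-p^1)^+|_{L^\infty}$ is finite. On $\{r>0\}$ we have $|p|=r\le1$, and hence

$$-1\le p^1+M\le C-c(X^+)^2+M.$$

Therefore $\{r>0\}\subset\{\rho\le C\ell\sqrt{1+M}\}$. From (11) and (16) we get $M\le C\epsilon(1+M)$. For small $\epsilon_0$ this implies $M\le C\epsilon\le1$.

It follows that $p\le-2$, and thus $r=0$, on $\{X>R_1\}$. On $\{r>0\}$ we now have

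$$|gP(X)|\le|p|+|p-p^1|+|p^1-gP(X)|\le C(\epsilon+\ell).$$

By (14), $\{r>0\}\subset\{|X-1|\le C(\epsilon+\ell)\}$ if $\epsilon_0,\ell_0$ are small. Applying (12) to (16), we obtain $M\le C\epsilon(\epsilon+\ell)$. Hence $|p-p^1|\le C(\epsilon^2+\ell)$ in $\Omega$, and Lemma 3.2 gives the remaining claims. $\square$

Conversely, an accurate active set produces a small residual.

**PROPOSITION 3.4.** *If $\ell$ is sufficiently small and $\{X<1-\kappa\}\subset\mathcal A\subset\{X<1+\kappa\}$ with $0\le\kappa\le\frac12$, then $|r|_{L^\infty}\le C(\kappa+\ell)$.*

*Proof.* By Lemma 3.2 and $P(1)=0$, the function $\phi=(\chi_{\mathcal A}-\chi_{\mathcal A^1})p^1$ satisfies $|\phi|\le C(\kappa+\ell)\chi_{\{|X-1|\le\kappa\}}$. By (6), $(A+\gamma\chi_{\mathcal A})(y^1-y)=\phi$, so (12) gives $|p-p^1|\le C\kappa(\kappa+\ell)$. The claim follows from $r\le|p-p^1|+r^1+|\phi|$ and (15). $\square$

Lower bounds on the error will come from the following observation.

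**LEMMA 3.5.** *If $0<d\le\delta$ and $\lambda\ge b>0$ on $\{0<\rho<d\}$, then $|u|_{H_0^1}\ge cbd^{3/2}$ and $|u|_{L^\infty}\ge cbd^2$.*

*Proof.* Fix $0\le\varphi\in C_c^\infty(0,1)$, $\varphi\ne0$, and let $v=\varphi(\rho/d)$. By (8),

$$cbd\le(\lambda-\lambda^*,v)=-a(u,v)=-(u,Av).$$

It remains to use $|v|_{H_0^1}\le Cd^{-1/2}$ and $|Av|_{L^1}\le Cd^{-1}$. $\square$

**COROLLARY 3.6.** *Fix $\tau>0$. If $\gamma$ is sufficiently large and $|r|_{L^\infty}\le\tau\gamma^{-1/4}$, then, with constants depending on $\tau$,*

$$
c\gamma^{-3/4}\le|u|_{H_0^1}\le C\gamma^{-3/4},\qquad c\gamma^{-1}\le|u|_{L^\infty}\le C\gamma^{-1},\qquad|\lambda-\lambda^*|_{L^2}\le C\gamma^{-1/4}. \tag{17}
$$

*Proof.* We apply Proposition 3.3 with $\epsilon^2=\tau^2\ell$. On $\{X<\frac12\}$ we have $p\ge c>\epsilon$, hence $r=0$ and $\lambda=p\ge c$. Lemma 3.5 gives the lower bounds.

Further, $|\lambda-\lambda^*|$ is at most $C(\mathrm e^X+\ell)$ on $K$, is bounded on $\{0<X\le R_1\}$, and vanishes elsewhere. Thus $|\lambda-\lambda^*|_{L^1}+|\lambda-\lambda^*|_{L^2}^2\le C\ell$. Since $|u|\le C\ell^2$, we conclude that $a(u,u)=(\lambda^*-\lambda,u)\le C\ell^3$. $\square$

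**4. Motion of the active set.** In this section we use the model functions (13) to estimate the effect of a single update of the active set.

**4.1. Thresholded update.** The threshold in (3) is $\theta=P(1/s)$, where $s=\sqrt{\gamma'/\gamma}$.

**PROPOSITION 4.1.** *There is $c_0>0$ with the following property. Let the assumptions of Proposition 3.3 hold, let $\gamma'=s^2\gamma$ with $s\ge1$, and suppose that $s(\epsilon^2+\ell)\le c_0$. Then the residual $r'$ of (2) for the parameter $\gamma'$ and the set $\mathcal A'$ in (3) satisfies*

$$|r'|_{L^\infty}\le Cs(\epsilon^2+\ell).$$

*Proof.* On $\{X\le R_1\}$ we have $|p/g-P(X)|\le\mu:=C(\epsilon^2+\ell)$. Put $\kappa=\mathrm es\mu$, which is at most $\frac12$ for small $c_0$. By (14),

$$P\Big(\frac{1-\kappa}s\Big)\ge\theta+\mu,\qquad P\Big(\frac{1+\kappa}s\Big)\le\theta-\mu.$$

On $\{X>R_1\}$ we have $p<0\le\theta g^+$. Hence

$$\{sX<1-\kappa\}\subset\mathcal A'\subset\{sX<1+\kappa\}.$$

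Since $sX=\rho\sqrt{\gamma'}$, Proposition 3.4 for $\gamma'$ gives $|r'|_{L^\infty}\le C(\kappa+\ell/s)$. $\square$

**4.2. Standard update in the infeasible case.** In this subsection $\bar\lambda=0$. Then $p=\gamma(y-\psi)$, and $u\ge0$ by (4) and (7). We first bound the speed at which the active set can recede, uniformly in $\gamma$.

**PROPOSITION 4.2.** *There is $d_0\in(0,\delta]$ such that the following holds whenever $0<d\le d_0$, $\gamma\ge1$, and $\mathcal A\supset\{\rho<d\}$.*

- (a) *If $D=d/\ell\ge2$, then $p\ge c$ on $\{\rho<d-C\ell\log D\}$.*
- (b) *For every value of $D$, we have $p>0$ on $\{\rho<(\vartheta-Cd)d\}$ and $p\ge c$ on $\{\rho<d/2\}$.*

*Proof.* (a) On $\{\rho<d\}$ we have $\ell^2Ap+p=g$. By (10) we also have $p\ge-\gamma w\ge-C_2D^2$ there, for a constant $C_2$. Let $2g_0$ be the minimum of $g$ on $\{\rho\le\delta\}$, let $\Lambda=\sqrt{2B}$, and set

$$\underline p=g_0-(g_0+C_2D^2)\,\mathrm e^{(X-D)/\Lambda}.$$

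If $d_0$ is small, then $a_0\ell^2\le1$ and $1-\alpha/\Lambda^2+\beta\ell/\Lambda\ge0$. By (9), $\ell^2A\underline p+\underline p\le2g_0\le g$ on $\{\rho<d\}$. Since $\underline p\le p$ on the boundary of this set, (F2) gives $p\ge\underline p$. Thus $p\ge g_0/2$ for $X\le D-\Lambda\log(2+2C_2D^2/g_0)$, which proves (a).

(b) Choose $D_0\ge2$ such that the constant in (a) satisfies $C\log D\le D/\mathrm e$ for $D\ge D_0$. For these $D$, part (a) gives $p\ge c$ on $\{\rho<\vartheta d\}$.

Let $\frac32\le D\le D_0$. Then $\ell\le d$, and $P_D\le-\frac12$ on $[D,\infty)$. Lemma 3.2, with $R$ large and then $d_0$ small, shows that $p^D\le0$ outside $\mathcal A^D$. By (6),

$$(A+\gamma\chi_{\mathcal A})(y^D-y)=\chi_{\mathcal A\setminus\mathcal A^D}\,p^D\le0.$$

Hence $p\ge p^D$. Since $D-\log D\ge\vartheta D$, we obtain

$$p\ge g\,(1-\mathrm e^{X-\vartheta D})-C\ell\quad\text{on }\mathcal A^D.$$

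The right-hand side is positive for $X<\vartheta D-C\ell$, that is, for $\rho<\vartheta d-C\ell^2$, with a larger constant $C$. It is at least $c$ for $X<D/2$, because $\vartheta>\frac12$.

Finally let $D<\frac32$, so that $\vartheta d<0.95\,\ell$. Proposition 3.3 with $\epsilon=0$ provides $\ell_*>0$ such that $p_\gamma\ge c$ on $\{X<0.95\}$ for $\ell\le\ell_*$. For $\ell>\ell_*$, (4) gives $y_\gamma-\psi\ge c\ell_*^2$ on $\{\rho<0.95\,\ell_*\}$. By (7), every solution of (2) with $\gamma\ge1$ therefore satisfies

$$
p\ge c\quad\text{on }\{\rho<0.95\min(\ell,\ell_*)\}. \tag{18}
$$

If $d_0\le\ell_*$, this set contains $\{\rho<\vartheta d\}$. $\square$

The factor $\vartheta$ is attained for $D=\mathrm e$.

**PROPOSITION 4.3.** *If $\ell$ is sufficiently small and $\{p>0\}\subset\mathcal A\subset\{X<\mathrm e\}$, then*

$$\{p>0\}\subset\{X<\mathrm e-1+C\ell\},\qquad|u|_{L^\infty}\le C\ell^2,\qquad|u|_{H_0^1}\le C\ell^{3/2}.$$

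*Proof.* Take $D=\mathrm e$. By (6), $(A+\gamma\chi_{\mathcal A^D})(y-y^D)=\chi_{\mathcal A^D\setminus\mathcal A}\,p\le0$, so $y^*\le y\le y^D$. Since $P_D$ is concave and vanishes at $\mathrm e-1$ with slope $-1$, Lemma 3.2 gives the first two claims.

On $K$, (7) and Proposition 3.3 yield $p\ge p_\gamma>0$, hence $\lambda=p$ and $\lambda^*-\lambda\le C(\mathrm e^X+\ell)$. On $\mathcal A\setminus K$ we have $\lambda^*-\lambda=-p\le\gamma w\le C$. Elsewhere $\lambda^*-\lambda=0$. Therefore $a(u,u)\le C\ell^2|(\lambda^*-\lambda)^+|_{L^1}\le C\ell^3$. $\square$

**5. Path-following algorithms.** We return to the assumptions of section 2 and state (R) wherever it is needed.

**5.1. Thresholded path-following.** The following algorithm performs steps of Algorithm B until the iterate lies in a neighborhood of the path, and then applies (3). It uses no information on $K$ and none of the constants above.

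ALGORITHM TP.

- (i) Choose $\tau>0$, $\gamma_0>1$, and a measurable set $\mathcal A$; set $k=0$.
- (ii) Solve (2) for $(\gamma_k,\mathcal A)$, and compute $\lambda$ and $r$ from (5).
- (iii) If $|r|_{L^\infty}>\tau\gamma_k^{-1/4}$, set $\mathcal A=\{p>0\}$ and return to (ii).
- (iv) Accept $(y_k,\lambda_k)=(y,\lambda)$, choose $\gamma_{k+1}>\gamma_k$, and set
$$\mathcal A=\Big\{p>\Big(1-\exp\big(\sqrt{\gamma_k/\gamma_{k+1}}-1\big)\Big)g^+\Big\}.$$
- (v) Increase $k$ by one and return to (ii).

**THEOREM 5.1.** *Let the parameters in Algorithm TP be chosen such that $\gamma_k\to\infty$.*

(a) *For every initial set, each outer iteration ends after finitely many linear solves, and*

$$|y_k-y^*|_{H_0^1}+|\lambda_k-\lambda^*|_{H^{-1}}\le C\gamma_k^{-1/4}.$$

(b) *Suppose that (R) holds and $\gamma_{k+1}=o(\gamma_k^{4/3})$. Then, for all sufficiently large $k$, the $k$th outer iteration consists of exactly one linear solve, and $(y_k,\lambda_k)$ satisfies (17) with $\gamma=\gamma_k$. If also $\gamma_{k+1}/\gamma_k\to\infty$, then $y_k\to y^*$ $q$-superlinearly in $H_0^1(\Omega)$ and in the maximum norm.*

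(c) *Suppose that (R) holds and*

$$\gamma_{k+1}=\max\big(2\gamma_k,\ \gamma_k^{4/3}/\log\gamma_k\big).$$

*Then, for all sufficiently large $N$, the iterate $y$ produced by the $N$th linear solve satisfies*

$$|y-y^*|_{H_0^1}+|y-y^*|_{L^\infty}\le\exp\big(-c\,(4/3)^N\big),$$

*where $c>0$ depends on the data and on the choices in step (i).*

*Proof.* Part (a) follows from Propositions 2.1 and 2.2.

(b) For large $k$ the accepted iterate satisfies the assumptions of Corollary 3.6, and those of Proposition 3.3 with $\epsilon=\tau\gamma_k^{-1/4}$. With $s=\sqrt{\gamma_{k+1}/\gamma_k}$ and $\ell=\gamma_k^{-1/2}$,

$$s(\epsilon^2+\ell)=(1+\tau^2)\,\frac{\gamma_{k+1}^{3/4}}{\gamma_k}\,\gamma_{k+1}^{-1/4}=o\big(\gamma_{k+1}^{-1/4}\big).$$

By Proposition 4.1 the first solve for $\gamma_{k+1}$ has residual $o(\gamma_{k+1}^{-1/4})$. It is therefore accepted when $k$ is large. By (17), the quotients of successive errors in the two norms are at most $C(\gamma_k/\gamma_{k+1})^{3/4}$ and $C\gamma_k/\gamma_{k+1}$, respectively.

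(c) The update satisfies the assumptions of (b). For large $k$, the numbers $L_k=\log\gamma_k$ obey

$$L_{k+1}=\tfrac43L_k\Big(1-\frac{3\log L_k}{4L_k}\Big).$$

They grow at least geometrically, so $\sum_k|\log L_k|/L_k<\infty$. Hence $(3/4)^kL_k$ has a positive limit. By (b), the number of solves up to the acceptance of $y_k$ is eventually $k$ plus a constant. The claim follows from (17). $\square$

*Remark 5.1.* The parameters may be chosen adaptively. The model-based update [8, (46)] has the form $\gamma_{k+1}=(\gamma_k+E_k)/\tau_k-E_k$. For bounded $E_k\ge0$ and the values $\tau_k=0.01^{k+1}$ used there, $\log\gamma_k\sim k^2\log10$, so both growth conditions in (b) hold. The theorem covers the infeasible path $\bar\lambda=0$ and, if $g^+$ is bounded, the feasible path with $\bar\lambda=g^+$. We do not claim that the inexact iterates are feasible.

The exponent $4/3$ in (b) cannot be increased in general.

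**PROPOSITION 5.2.** *Let $\Omega=(-2,2)$, $A=-d^2/dx^2$, $f=1$, $\psi=\frac12$, and $\bar\lambda=0$. Start Algorithm TP with $\mathcal A=\Omega$ and $\tau<1$. If $\gamma_{k+1}/\gamma_k^{4/3}\to\infty$, then every sufficiently late outer iteration needs more than one solve.*

*Proof.* Here $w=\frac12((|x|-1)^+)^2$, and (R) holds with $K=[-1,1]$. If $\mathcal A=(-b,b)$, then $p$ is even, $C^1$, and concave on $[b,2]$, and

$$p(x)=1-H\,\frac{\cosh(x/\ell)}{\cosh(b/\ell)}\quad\text{for }|x|\le b$$

with a constant $H$. For either sign of $H$, the sets $\{p>\theta\}$ with $0\le\theta<1$ are symmetric intervals. So all active sets have this form.

Consider an accepted iterate with small $\ell$. Continuity of $p$ at $b$ gives $|1-H|=|p(b)|\le\tau\ell^{1/2}$. By Proposition 3.3,

$$
b=1+D\ell\quad\text{with}\quad|D-1|\le C\ell^{1/2}. \tag{19}
$$

The error $u=\ell^2p+w$ is affine on $[b,2]$ and vanishes at $2$. Hence

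$$\ell^2\big(1-H+\tfrac12D^2\big)+(1-D\ell)\,\ell\,\big(D-H\tanh(b/\ell)\big)=0,$$

which gives $H=D+\ell/2+O(\ell^{3/2})$. Let $s=\sqrt{\gamma_{k+1}/\gamma_k}$. The right endpoint of the set chosen in step (iv) lies at

$$X=\frac1s+D-1-\log H+O(\mathrm e^{-1/\ell})\le\frac1s-\frac{1-\tau^2}2\,\ell+O(\ell^{3/2}).$$

In units of the new width $\ell/s$, this position is at most $1-cs\ell$. If the next solve were accepted, (19) would imply $s\ell\le C(\ell/s)^{1/2}$, that is, $\gamma_{k+1}\le C\gamma_k^{4/3}$. This fails for large $k$. $\square$

**5.2. Standard path-following.** We now show that the order in Theorem 5.1 cannot be reached in the infeasible case by tuning the parameter alone. Let $\bar\lambda=0$, and let $j$ count linear solves.

ALGORITHM SP.

- (i) Choose a measurable set $\mathcal A_1$; set $j=1$.
- (ii) Choose $\gamma_j\ge1$, and solve (2) for $(\gamma_j,\mathcal A_j)$ to obtain $y_j,p_j,r_j$.
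- (iii) Set $\mathcal A_{j+1}=\{y_j>\psi\}$, increase $j$ by one, and return to (ii).

The parameters may repeat and need not be monotone. The infeasible versions of Algorithms EP and IP of [8] are of this form when each inner iteration is finite and starts from the preceding iterate.

**THEOREM 5.3.** *Suppose that (R) holds and $\bar\lambda=0$, and let $\vartheta=1-1/\mathrm e$.*

(a) *Every run of Algorithm SP satisfies*

$$|y_j-y^*|_{H_0^1}\ge c\,\vartheta^{3j/2},\qquad|y_j-y^*|_{L^\infty}\ge c\,\vartheta^{2j}\qquad\text{for }j\ge2,$$

*where $c>0$ depends only on the data and on $\gamma_1$.*

(b) *There is $\gamma_*$, depending only on the data, with the following property. Let $\mathcal A_1$ be arbitrary and $\gamma_1\ge\gamma_*$. Keep $\gamma_j=\gamma_1$ up to the first index $J$ with $|r_J|_{L^\infty}\le\gamma_1^{-1/4}$, and let*

$$
\gamma_j\le\gamma_{j+1}\le\gamma_j\big(\vartheta+\gamma_j^{-1/4}\big)^{-2}\qquad\text{for }j\ge J. \tag{20}
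$$

*Then $|y_j-y^*|_{H_0^1}\le C\gamma_j^{-3/4}$ and $|y_j-y^*|_{L^\infty}\le C\gamma_j^{-1}$ for $j>J$. If the upper bound in (20) is always chosen, these errors are $O(\vartheta^{3j/2})$ and $O(\vartheta^{2j})$.*

(c) *If $\liminf_{j\to\infty}\gamma_j^{1/j}>\vartheta^{-2}$, then $\liminf_{j\to\infty}|y_j-y^*|_{H_0^1}>0$.*

*Proof.* Write $\ell_j=\gamma_j^{-1/2}$.

(a) By (18), $\mathcal A_2\supset\{\rho<d_2\}$ for some $d_2>0$ depending only on the data and on $\gamma_1$. With $C$ from Proposition 4.2(b), we may assume $d_2\le d_0$ and $Cd_2\le\vartheta/2$. Define $d_{j+1}=(\vartheta-Cd_j)d_j$. By induction, that proposition gives $\mathcal A_j\supset\{\rho<d_j\}$ and $\chi_{\mathcal A_j}p_j\ge c$ on $\{\rho<d_j/2\}$. Since $d_j\le d_2\vartheta^{j-2}$, the product $\prod_j(1-Cd_j/\vartheta)$ is positive. Hence $d_j\ge c\vartheta^j$, and Lemma 3.5 proves (a).

(b) The index $J$ is finite by Proposition 2.1. Since $\gamma_{j+1}\ge\gamma_j$,

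$$Ay_j+\gamma_{j+1}\chi_{\mathcal A_{j+1}}(y_j-\psi)\ge Ay_j+p_j^+=f+r_j\ge f.$$

Thus $y_{j+1}\le y_j$, and so $\{p_j>0\}\subset\mathcal A_j$ for $j\ge2$. Condition (20) gives $\mathrm e\ell_{j+1}\ge(\mathrm e-1+\mathrm e\ell_j^{1/2})\ell_j$. For large $\gamma_*$, Proposition 3.3 yields

$$\mathcal A_{J+1}\subset\{\rho<\tfrac32\ell_J\}\subset\{\rho<\mathrm e\ell_{J+1}\}.$$

If $j>J$ and $\mathcal A_j\subset\{\rho<\mathrm e\ell_j\}$, then Proposition 4.3 gives the asserted bounds for $y_j$. For large $\gamma_*$ it also gives

$$\mathcal A_{j+1}\subset\{\rho<(\mathrm e-1+C\ell_j)\ell_j\}\subset\{\rho<\mathrm e\ell_{j+1}\},$$

which closes the induction.

For the largest update we have $\ell_{j+1}=(\vartheta+\ell_j^{1/2})\ell_j\le0.9\,\ell_j$, again for large $\gamma_*$. Hence $\prod_j(1+\ell_j^{1/2}/\vartheta)<\infty$ and $\ell_j=O(\vartheta^j)$.

(c) There is $q>\vartheta^{-2}$ with $\ell_j\le q^{-j/2}$ for large $j$. Since the numbers $d_i$ from (a) satisfy $d_i\ge c\vartheta^i$,

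$$\sum_{j\ge i}\sqrt{\ell_j/d_i}\to0\qquad\text{as }i\to\infty.$$

Let $C$ be the constant in Proposition 4.2(a). Fix $i$ so large that this sum is at most $\min(\frac12,\frac1{2C})$. Put $t_i=d_i$ and $t_{j+1}=t_j-C\sqrt{\ell_jd_i}$ for $j\ge i$. Then $t_j\ge d_i/2\ge2\ell_j$ and $\ell_j\log(t_j/\ell_j)\le\sqrt{\ell_jd_i}$.

By induction, Proposition 4.2(a) gives $\mathcal A_j\supset\{\rho<t_j\}\supset\{\rho<d_i/2\}$ for all $j\ge i$. Proposition 4.2(b) and Lemma 3.5 now yield $|y_j-y^*|_{H_0^1}\ge cd_i^{3/2}$ for all $j\ge i$. $\square$
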